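# A NECESSARY AND SUFFICIENT CONDITION FOR ASYNCHRONOUS ITERATIONS WITH FLEXIBLE COMMUNICATION TO CONVERGE ON ALL LEAKY NETWORKS BUILT FROM GIVEN ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonlinear network flow equations that need not derive from a convex cost are studied. Networks are assembled from a given library of continuous multiterminal elements, in which each terminal flow is nondecreasing in the price of that terminal. Elements may be rescaled and offset. Every node has one real price and a positive, arbitrarily small leak. It is shown that all such networks have a unique solution if and only if there is one exponent $r\in[1,\infty]$ for which all the elements are accretive in $\ell_r$. Asynchronous iterations with flexible communication converge on all such networks, from arbitrary initial prices and messages, if and only if an interval form of the same inequality holds for one exponent. For off-diagonally nonincreasing elements the two conditions coincide. The exponents $1$, $2$ and $\infty$ correspond to conservation of flow, convexity and the maximum principle, and every other exponent gives a further maximal class. For continuously differentiable elements with positive diagonal derivatives, the supremum of the Chazan–Miranker spectral radius over all networks is determined exactly.

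**Keywords:** Asynchronous iterations, flexible communication, nonlinear networks, accretive mappings, M-functions, converse theorems.

## 1. INTRODUCTION

We study the equations that express the balance of flow at the nodes of a nonlinear network. When the arc flows derive from strictly convex costs, these equations can be solved by asynchronous relaxation (see [BeE87]). El Baz, Spiteri, Miellou and Gazen showed in [ESMG96] that monotone convergence is retained when processors also exchange partial updates, a scheme known as flexible communication. These results rest on properties of the individual arcs, which survive any interconnection.

Many networks contain other elements, such as valves, compressors, arcs with gains and controlled sources. It is natural to ask how far the theory extends: **which elements can be interconnected at will without losing uniqueness of the solution or convergence of asynchronous iterations?**

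Three sufficient conditions for uniqueness are classical. The first is convexity, or more generally monotonicity (see [Duf47] and [Min60]). The second is conservation of flow with monotone arc laws (see [BiK66] and [Rhe70]). The third is the maximum principle, or row diagonal dominance (see [Mor72]). The arcs of [ESMG96] satisfy all three. Asynchronous convergence has been proved for M-functions in [Elb90] and [MES98], and under accretivity, dominance or contraction hypotheses in [MiS85], [Fro91] and [EFS05]. Necessary and sufficient conditions are known for a fixed system (see [ChM69] and [SaW69]).

In this paper we answer the question for networks with scalar prices and a leak at every node, where elements may be rescaled and offset. The three classical conditions are the cases $r=2,1,\infty$ of accretivity in $\ell_r$. We prove that this family of conditions is complete.

- All networks built from a library have a unique solution if and only if its elements are accretive for one common exponent $r$ (Theorem 2.1).
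- Asynchronous iterations with flexible communication converge on all these networks, from arbitrary initial data, if and only if an interval form of accretivity holds for one common exponent. Otherwise some network has a periodic iteration with bounded delays and messages received in order (Theorem 3.1).
- For $C^1$ elements with positive diagonal derivatives, the worst spectral radius of asynchronous relaxation is the minimum over $r$ of a quantity computed on single elements (Theorem 3.2).

Every exponent is needed. Moreover, if a library can produce a network with two solutions, then at most two of its elements suffice to produce one.

The main contribution is necessity, since no norm appears in the hypothesis and an $\ell_r$ norm appears in the conclusion. Sufficiency in Theorem 2.1 is standard, and sufficiency in Theorem 3.1 uses the box technique of [Ber83]. The closest converse results known to us are the converse passivity theorems, which test a system against all passive environments and so fix $r=2$ from the outset (see [KhS18]). Reference is also made to [RuT13], where scaled diagonal dominance of a symmetric matrix is characterized through its graph covers. The $\ell_r$ norms are singled out in other settings in [Kri76] and [AuN11]. They are also the subject of recent polynomial-time fixed point algorithms (see [DFZ26] and [Pol26]), which we do not use.

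Section 2 defines the networks and treats uniqueness. Section 3 treats asynchronous iterations. Section 4 describes the maximal classes and gives examples. Section 5 concludes. The construction on which all the converse statements rest is given in Section 6.

## 2. THE PROBLEM

### 2.1. Problem formulation

An *element* with $m\geq1$ terminals is a mapping $\psi:R^m\to R^m$. The number $\psi_a(x)$ is the flow drawn at terminal $a$ when the terminal prices are $x$. A *library* $\mathcal L$ is any set of elements, finite or infinite, and the number of terminals may vary within it. The following assumption is in force throughout.

**Assumption 2.1.** Every element $\psi$ is continuous, and each $\psi_a$ is nondecreasing in $x_a$.

An element is *off-diagonally nonincreasing* if $\psi_a$ is nonincreasing in $x_h$ for all $h\neq a$. This is assumed only where stated.

A *component* is a mapping $x\mapsto\mu\psi(\lambda x+c)$ with $\psi\in\mathcal L$, $\lambda,\mu>0$ and $c\in R^m$.

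A *network over* $\mathcal L$ has nodes $1,\dots,n$, a destination $d$ with price $p_d=0$, and finitely many components $\psi^e$. Terminal $a$ of component $e$ is attached to a node $i(e,a)$. Only $d$ may receive several terminals of the same component. Each node $i\neq d$ has a supply $b_i\in R$ and a leak coefficient $\sigma_i>0$. Let $p^e$ denote the vector of prices at the terminals of $e$. A *solution* is a vector $p\in R^n$ such that

$$g_i(p):=\sigma_ip_i+\sum_{(e,a):\,i(e,a)=i}\psi^e_a(p^e)-b_i=0,\qquad i=1,\dots,n. \tag{2.1}$$

We put $\sigma=\min_i\sigma_i$. The vector obtained from $p$ by replacing $p_i$ with $t$ is written $(t;p)$.

**Remark 2.1.** An arc of the convex problem of [ESMG96] is the element $(\phi(x_1-x_2),-\phi(x_1-x_2))$, where $\phi$ is the derivative of the conjugate cost. The factors $\lambda,\mu$ change the size of the arc, and the offset $c$ adds a linear cost or a difference in height. A leak is an arc with quadratic cost leading to $d$.

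The monotonicity in Assumption 2.1 is necessary for uniqueness. If it fails at terminal $a$, attach the other terminals to $d$. Suitable offsets, leak and supply then give a one-node network with two solutions.

### 2.2. Accretive elements

For $x,y\in R^m$, the *pair profile* $(w,\delta)$ of $\psi$ is given by

$$w_a=|x_a-y_a|,\qquad \delta_a=\operatorname{sgn}(x_a-y_a)\,(\psi_a(x)-\psi_a(y)).$$

For a box $B=\prod_a[l_a,u_a]$, let

$$\psi_a^+(B)=\min\{\psi_a(x)\mid x\in B,\ x_a=u_a\},\qquad \psi_a^-(B)=\max\{\psi_a(x)\mid x\in B,\ x_a=l_a\}.$$

These numbers are continuous functions of $(l,u)$. The *box profile* of $\psi$ is given by

$$w_a=u_a-l_a,\qquad \delta_a=\psi_a^+(B)-\psi_a^-(B).$$

In both kinds of profile, $w_a=0$ implies $\delta_a\leq0$. The same notation applies to components and to $g$.

We say that a profile satisfies $(A_r)$ if

$$\sum_{a:\,w_a>0}w_a^{r-1}\delta_a\geq0\qquad(1\leq r<\infty),$$

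$$\delta_a\geq0\ \text{ whenever }\ w_a=\max_h w_h>0\qquad(r=\infty).$$

**Definition 2.1.** An element is *$r$-accretive* if all its pair profiles satisfy $(A_r)$. It is *totally $r$-accretive* if all its box profiles satisfy $(A_r)$. A library has one of these properties if all its elements have it with the same $r$.

A profile is *generic* if the $w_a$ are positive and pairwise distinct.

**Proposition 2.1.**

(a) In Definition 2.1 it suffices to consider generic profiles.

(b) A totally $r$-accretive element is $r$-accretive. The converse holds for off-diagonally nonincreasing elements.

(c) A $C^1$ element is $r$-accretive if and only if all its Jacobians, regarded as linear elements, are $r$-accretive.

**Proof:** (a) Approximate the pair or box by generic ones. Where $w_a>0$, the numbers $\delta_a$ converge to the original values. Where $w_a=0$, their limit can be made nonpositive. This is automatic for boxes, and for pairs it is obtained by choosing the direction in which $x_a$ is moved. Passing to the limit gives $(A_r)$ for $r<\infty$. For $r=\infty$, choose the approximation so that the index under consideration is the only maximizer of $w$.

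(b) The box spanned by $x$ and $y$ has the same $w$ as the pair, and its $\delta_a$ are no larger. For an off-diagonally nonincreasing element we have $\psi^+(B)=\psi(u)$ and $\psi^-(B)=\psi(l)$. Hence the box profile agrees with the profile of the pair $(u,l)$ wherever $w_a>0$.

(c) For fixed $x-y$, condition $(A_r)$ consists of homogeneous linear inequalities in $\psi(x)-\psi(y)$. These inequalities do not change when $x-y$ is multiplied by a positive number. One direction follows by differentiation, and the other by integration along the segment from $y$ to $x$.

Q.E.D.

**Proposition 2.2.** Let $\mathcal L$ be $r$-accretive, and let $(w,\delta)$ be a pair profile of the mapping $g$ of a network over $\mathcal L$. If $\beta\geq0$ and $\delta_i\leq\beta_i$ whenever $w_i>0$, then

$$\sigma\|w\|_r\leq\|\beta\|_r. \tag{2.2}$$

If $\mathcal L$ is totally $r$-accretive, the same holds for box profiles.

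**Proof:** The pair or box induces a profile $(w^e,\delta^e)$ of each component, with $w^e_a=0$ at terminals attached to $d$. Offsets and positive factors preserve $(A_r)$, so this profile satisfies $(A_r)$. From (2.1) we obtain

$$\delta_i\geq\sigma_iw_i+\sum_{i(e,a)=i}\delta^e_a.$$

For $r<\infty$, multiply by $w_i^{r-1}$, sum over the nodes with $w_i>0$, and group the terms by component. This gives

$$\sum_{i:\,w_i>0}w_i^{r-1}\delta_i\geq\sigma\|w\|_r^r, \tag{2.3}$$

and (2.2) follows from Hölder's inequality.

For $r=\infty$ and $w\neq0$, take a node $i$ that maximizes $w_i$. All the terms $\delta^e_a$ at this node are nonnegative, so $\delta_i\geq\sigma\|w\|_\infty$.

Q.E.D.

### 2.3. The solution set

The next proposition is the central step of the paper.

**Proposition 2.3.**

(a) Suppose that there is no $r\in[1,\infty]$ for which $\mathcal L$ is $r$-accretive. Then there are a network over $\mathcal L$ and a vector $v$, with all $v_i\neq0$, such that $g(0)=g(v)=0$.

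(b) Suppose that there is no $r\in[1,\infty]$ for which $\mathcal L$ is totally $r$-accretive. Then there are a network over $\mathcal L$ and a box $B=\prod_i[0,v_i]$, with all $v_i>0$, such that $g^+(B)=g^-(B)=0$.

In both cases the network can be chosen so that any two components have at most one node in common.

**Proof:** see Appendix.

**Theorem 2.1.** Let Assumption 2.1 hold. The following statements about the networks (2.1) over $\mathcal L$ are equivalent.

(a) Every network has at most one solution.

(b) Every network has exactly one solution.

(c) $\mathcal L$ is $r$-accretive for some $r\in[1,\infty]$.

**Proof:** Clearly (b) implies (a), and (a) implies (c) by Proposition 2.3(a).

Assume (c). Uniqueness follows from (2.2) with $\beta=0$. For existence, take $M>\|g(0)\|_r/\sigma$. By Brouwer's theorem, some $p\in[-M,M]^n$ equals the projection of $p-g(p)$ on this cube. Then $g_i(p)=0$ if $|p_i|<M$, and $\operatorname{sgn}(p_i)g_i(p)\leq0$ otherwise. The profile of the pair $(p,0)$ therefore satisfies $\delta_i\leq|g_i(0)|$. By (2.2), $\|p\|_\infty\leq\|p\|_r<M$. Hence $g(p)=0$.

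Q.E.D.

**Remark 2.2.** Uniqueness on all networks implies stability on all networks. Consider $C_i\dot p_i=-g_i(p)$ with arbitrary $C_i>0$, and let $p^*$ be the solution. By (2.3), $\sum_iC_i|p_i-p_i^*|^r$ decays exponentially. For $r=\infty$ the same holds for $\|p-p^*\|_\infty$. Thus a library from which an oscillator can be built also yields a network with two solutions.

**Remark 2.3.** Suppose that (c) holds and that some or all leaks are removed. An isolated solution is then still the only solution. Indeed, $(I+g)^{-1}$ exists by Theorem 2.1 and is nonexpansive in $\ell_r$ by (2.2). Let $p,q$ be solutions and $0<t<\|p-q\|_r$. This mapping preserves the nonempty compact convex set

$$\{x\mid \|x-p\|_r\leq t,\ \|x-q\|_r\leq\|p-q\|_r-t\}.$$

Brouwer's theorem gives a solution at distance exactly $t$ from $p$.

## 3. PARALLEL ITERATIVE ALGORITHMS

### 3.1. Relaxation and partial updates

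The function $t\mapsto g_i(t;p)-\sigma_it$ is continuous and nondecreasing. Hence $g_i(t;p)=0$ has a unique root $F_i(p)$. The relaxation mapping $F_i$ is continuous and does not depend on $p_i$.

Let $F'_i$ be any continuous function such that $F'_i(p)$ lies between $p_i$ and $F_i(p)$, and $F'_i(p)\neq p_i$ whenever $F_i(p)\neq p_i$. Here and below, "between" includes the endpoints. The function $F'_i$ represents the least progress made by an update. An example is

$$F'_i(p)=p_i+\omega(F_i(p)-p_i),\qquad0<\omega\leq1. \tag{3.1}$$

**Definition 3.1.** Let $K\geq0$, and let $p(-K),\dots,p(0)$ be arbitrary vectors. They represent the initial prices and the messages initially in transit. An *asynchronous iteration with flexible communication* is a continuation $\{p(k)\}$ for which there are functions $F'_i$ as above and infinite sets $T^i$ of positive integers with the following properties.

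If $k\geq1$ and $k\notin T^i$, then $p_i(k)=p_i(k-1)$. If $k\in T^i$, then

$$p_i(k)\ \text{ lies between }\ F'_i(x^i(k))\ \text{ and }\ F_i(x^i(k)),\qquad x^i_j(k)=p_j(\tau^i_j(k)), \tag{3.2}$$

where

$$-K\leq\tau^i_j(k)\leq k-1,\qquad\tau^i_i(k)=k-1,\qquad\lim_{k\to\infty}\tau^i_j(k)=\infty.$$

The iteration is *regular* if every $T^i$ contains all positive integers, the delays $k-\tau^i_j(k)$ are bounded, and each $\tau^i_j$ is nondecreasing.

This is a two-sided form of Definition 3.4 of [ESMG96], with $F'$ in the role of the minorizing submapping. The start need not be a subsolution or a supersolution. Unless the iteration is regular, messages may arrive out of order.

### 3.2. Convergence

**Theorem 3.1.** Let Assumption 2.1 hold. The following statements about the networks (2.1) over $\mathcal L$ and the iterations of Definition 3.1 are equivalent.

(a) Every network has a unique solution, and every iteration converges to it.

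(b) On every network, every regular iteration converges.

(c) $\mathcal L$ is totally $r$-accretive for some $r\in[1,\infty]$.

If all the elements are off-diagonally nonincreasing, these statements are also equivalent to those of Theorem 2.1.

**Proof:** Clearly (a) implies (b), and the last assertion follows from Proposition 2.1(b). Parts A and B below show that (c) implies (a). Part C shows that (b) implies (c).

**A.)** Assume (c). By Proposition 2.1(b) and Theorem 2.1, a given network has a unique solution $p^*$. We first show that every iteration is bounded.

Fix $t>0$ and $M>2tn/\sigma$. For $(w,\theta)\in[0,M]^n\times[0,1]^n$, let $B$ be the box with

$$u_i=p_i^*+\theta_iw_i,\qquad l_i=u_i-w_i.$$

It contains $p^*$. Write $g_i^\pm=g_i^\pm(B)$ and $\delta_i=g_i^+-g_i^-$. Consider the continuous mapping that replaces $w_i$ by the projection of $w_i+2t-\delta_i$ on $[0,M]$, and $\theta_i$ by the projection of $\theta_i-g_i^+-g_i^-$ on $[0,1]$. By Brouwer's theorem it has a fixed point, which we now examine.

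If $w_i=0$, then $\delta_i\leq0$ and the image of $w_i$ is positive, which is impossible. Hence $w_i>0$ and $\delta_i\leq2t$, with equality unless $w_i=M$. Proposition 2.2 gives $\|w\|_\infty\leq2tn/\sigma<M$. Thus $\delta_i=2t$ for all $i$.

If $g_i^++g_i^->0$, then $\theta_i=0$, so $u_i=p_i^*$ and $g_i^+\leq g_i(p^*)=0$. Then $g_i^-=g_i^+-2t<0$, a contradiction. The case $g_i^++g_i^-<0$ is excluded symmetrically. Therefore

$$g_i^+(B)=t,\qquad g_i^-(B)=-t\qquad\text{for all }i.$$

For $x\in B$ it follows that $g_i(l_i;x)<0<g_i(u_i;x)$, so $F_i(x)\in[l_i,u_i]$. Moreover, $g_i(u_i;p^*)\geq t$ and $g_i(l_i;p^*)\leq-t$. Hence $u_i\to+\infty$ and $l_i\to-\infty$ as $t\to\infty$. Some box $B_0$ of this kind therefore contains all the initial vectors. By (3.2) and induction, it contains all the $p(k)$ and $x^i(k)$.

**B.)** Now let $l_i=\liminf_k p_i(k)$, $u_i=\limsup_k p_i(k)$ and $B=\prod_i[l_i,u_i]$. The distance from $x^i(k)$ to $B$ tends to zero.

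Suppose that $g_i^+(B)>0$. Then $F_i<u_i$ on $B$. By continuity there are $\alpha<\alpha'<u_i$ such that $F_i(x^i(k))\leq\alpha$ for all large $k\in T^i$. On the compact set

$$\{x\in B_0\mid x_i\geq\alpha',\ F_i(x)\leq\alpha\},$$

the function $x_i-F'_i(x)$ is bounded below by some $\epsilon>0$. Thus every sufficiently late update from a value at least $\alpha'$ lowers $p_i$ by at least $\epsilon$. A late update from a value at most $\alpha'$ gives a value at most $\alpha'$. Since $T^i$ is infinite, $u_i\leq\alpha'$, a contradiction.

Hence $g_i^+(B)\leq0$, and symmetrically $g_i^-(B)\geq0$. Proposition 2.2 with $\beta=0$ shows that $B$ is a single point $p$. The two inequalities then give $g(p)=0$, so $p(k)\to p^*$.

**C.)** Assume that (c) fails, and take the network and the box $B=\prod_i[0,v_i]$ of Proposition 2.3(b). Choose points $y^{i,+},y^{i,-}\in B$ at which $g_i^+(B)$ and $g_i^-(B)$ are attained. Then

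$$F_i(y^{i,+})=v_i,\qquad F_i(y^{i,-})=0.$$

For a sufficiently large common $K$, choose for each $j$ a list

$$0=z_j^0<z_j^1<\dots<z_j^K=v_j$$

that contains all the numbers $y_j^{i,\pm}$. Put $p_j(k)=z_j^{|k|}$ for $-K\leq k\leq K$, and continue with period $2K$.

For $s\geq0$, call the times $sK<k\leq(s+1)K$ sweep $s$. All prices rise during even sweeps and fall during odd sweeps. Every value in the list of node $j$ occurs during the time interval $[(s-1)K,sK]$.

Throughout sweep $s$, and for $j\neq i$, let $\tau^i_j(k)$ be a fixed time in that interval at which $p_j$ equals $y_j^{i,+}$ if $s$ is even, and $y_j^{i,-}$ if $s$ is odd. These times are nondecreasing, and the delays are at most $2K$.

Then $F_i(x^i(k))$ equals $v_i$ during even sweeps and $0$ during odd sweeps. Each step moves $p_i$ towards this value without passing it. It covers at least the fraction

$$\omega=\min_{j,h}\frac{z_j^{h+1}-z_j^h}{v_j}>0$$

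of the remaining distance. Thus (3.2) holds with (3.1). This iteration is regular, periodic and not constant, so (b) fails.

Q.E.D.

**Remark 3.1.** Part C explains why whole boxes appear in the condition. Through its partial updates, a processor can show its neighbours any value between two successive complete updates. For off-diagonally nonincreasing elements, failure can also be seen without messages in transit: the corners $0$ and $v$ are two different solutions.

### 3.3. The worst spectral radius

**Assumption 3.1.** All the elements are $C^1$, and their Jacobians have positive diagonal entries.

Write the Jacobian of a network as $g'(p)=D-E$, where $D$ is its diagonal part. At a solution, the spectral radius $\rho(D^{-1}|E|)$ is the classical quantity governing the local convergence and rate of asynchronous relaxation (see [ChM69], [Bau78] and [Elt82]). Let $\rho^*(\mathcal L)\in[0,\infty]$ be its supremum over all networks over $\mathcal L$ and all their solutions.

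Let $J$ range over the Jacobians of all the elements at all points, and define

$$\nu_r=\sup_{J,\ w>0}\frac{\sum_a\sum_{h\neq a}w_a^{r-1}|J_{ah}|w_h}{\sum_aJ_{aa}w_a^r}\quad(1\leq r<\infty),\qquad \nu_\infty=\sup_{J,\ a}\frac{\sum_{h\neq a}|J_{ah}|}{J_{aa}}.$$

**Theorem 3.2.** Let Assumptions 2.1 and 3.1 hold. Then

$$\rho^*(\mathcal L)=\min_{1\leq r\leq\infty}\nu_r.$$

**Proof:** For $\theta>0$, let $M_\theta(J)$ have diagonal entries $\theta J_{aa}$ and off-diagonal entries $-|J_{ah}|$. Let $\mathcal L_\theta$ be the library of these linear elements. They are off-diagonally nonincreasing, with box profiles $(w,M_\theta(J)w)$. By Proposition 2.1, $\mathcal L_\theta$ is $r$-accretive, or equivalently totally $r$-accretive, exactly when $\nu_r\leq\theta$.

Suppose that $\nu_r\leq\theta$ for some $r$. Consider a solution of a network over $\mathcal L$. The Jacobians of its components there have the form $\kappa_eJ_e$ with $\kappa_e>0$. Let $w\geq0$, $w\neq0$, be a Perron vector, so that $|E|w=\rho Dw$. Use the same attachments with components $\kappa_eM_\theta(J_e)$, leaks $\theta\sigma_i$ and zero supplies. The mapping $G$ of this network satisfies

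$$G(w)\leq\theta Dw-|E|w=(\theta-\rho)Dw.$$

If $\rho\geq\theta$, Proposition 2.2 applied to the pair $(w,0)$ gives $w=0$, which is false. Hence $\rho^*(\mathcal L)\leq\theta$.

Suppose instead that $\nu_r>\theta$ for all $r$. Apply Proposition 2.3(b) to $\mathcal L_\theta$. We obtain a network whose components have linear parts $\kappa_eM_\theta(J_e)$, and a vector $v>0$ such that both $0$ and $v$ are solutions. Since the leaks are positive,

$$\sum_{i(e,a)=i}\kappa_e\,(M_\theta(J_e)v^e)_a<0\qquad\text{for all }i. \tag{3.3}$$

Write $J_e=\psi'(c)$ with $\psi\in\mathcal L$, and replace component $e$ by $\kappa_e\psi(x+c)$. Choose the supplies so that $0$ is a solution. Two components share at most one node, so no cancellation occurs in $E$. For sufficiently small leaks, (3.3) gives $|E|v>\theta Dv$ in every coordinate. Hence $\rho^*(\mathcal L)>\theta$.

Thus, for every $\theta>0$, we have $\rho^*(\mathcal L)\leq\theta$ if and only if $\nu_r\leq\theta$ for some $r$. This proves the formula, including attainment of the minimum, when $\rho^*(\mathcal L)>0$. If some $J_{ah}$ with $h\neq a$ is nonzero, two copies of that element attached in opposite directions to two nodes, with their other terminals at $d$, give $\rho>0$. So $\rho^*(\mathcal L)=0$ only when all the $J$ are diagonal, and then all the $\nu_r$ vanish.

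Q.E.D.

**Remark 3.2.** For symmetric matrices, bounds on an assembled spectrum in terms of the elements are familiar (see [Wat87]). They correspond to $r=2$. Without symmetry, other exponents are needed even for the single element $\psi(x)=(x_1-x_2,\ \epsilon x_2)$ with $\epsilon>0$. Here $\nu_\infty=1$, and $\nu_r=\sup_{t>0}t/(1+\epsilon t^r)$ for finite $r$. The minimum is $1/(1+\epsilon)$, and it is attained only at $r=1+1/\epsilon$.

## 4. MAXIMAL CLASSES AND EXAMPLES

Let $I(\psi)$ be the set of $r\in[1,\infty]$ for which $\psi$ is $r$-accretive. In this section, $\phi$ denotes a continuous, nondecreasing and nonconstant function on $R$.

### 4.1. Every exponent occurs

For $\gamma,\eta>0$, consider the arc with price ratio $\gamma$ and flow ratio $\eta$:

$$\psi(x)=\bigl(\phi(x_1-\gamma x_2),\ -\eta\,\phi(x_1-\gamma x_2)\bigr). \tag{4.1}$$

It is off-diagonally nonincreasing.

**Proposition 4.1.** The element (4.1) is $r$-accretive for a finite $r$ if and only if $\eta=\gamma^{r-1}$. It is $\infty$-accretive if and only if $\gamma=1$.

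Consequently, the maximal libraries with the properties of Theorem 2.1 are exactly the classes of all $r$-accretive elements, one for each $r\in[1,\infty]$. The maximal libraries with the properties of Theorem 3.1 are exactly the classes of all totally $r$-accretive elements.

**Proof:** The box profiles have $\delta=(\Delta,-\eta\Delta)$, where $\Delta=\phi(t+w_1-\gamma w_2)-\phi(t)$ and $t$ is arbitrary. The number $\Delta$ is zero or has the sign of $w_1-\gamma w_2$. If $w_1\neq\gamma w_2$, it is nonzero for some $t$.

For finite $r$, the condition is therefore

$$(w_1^{r-1}-\eta w_2^{r-1})(w_1-\gamma w_2)\geq0\qquad\text{for all }w>0.$$

Letting $w_1/w_2$ approach $\gamma$ from both sides shows that $\eta=\gamma^{r-1}$ is necessary, and it is clearly sufficient. For $r=\infty$, the choice $w_1=w_2$ forces $\gamma=1$, which is again sufficient.

Hence every singleton $\{r\}$ equals $I(\psi)$ for some element (4.1). By Proposition 2.1(b), the same examples serve for total accretivity. No class is therefore contained in a class with another exponent, and the last assertions follow from Theorems 2.1 and 3.1.

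Q.E.D.

Thus arcs of the form (4.1) can be mixed freely exactly when they obey one common power law $\eta=\gamma^{r-1}$ with $r\geq1$, or all have $\gamma=1$. Lossless compressors, with $\eta=1$, give $r=1$. Arcs with gains in convex optimization, with $\eta=\gamma$, give $r=2$.

### 4.2. Two elements suffice for failure

**Proposition 4.2.** The set $I(\psi)$ is a closed interval, possibly empty. If some network over $\mathcal L$ has two solutions, then so does a network over a subset of $\mathcal L$ with at most two elements. If these elements are $C^1$, all its components can be taken with $\lambda=\mu=1$.

**Proof:** For a generic profile, the exponents satisfying $(A_r)$ form a closed subset of $[1,\infty]$. Hence $I(\psi)$ is closed by Proposition 2.1(a).

Averaging over offsets and taking pointwise limits preserve $r$-accretivity. By mollification and Proposition 2.1(c), it is therefore enough to prove the interval property for a matrix $J$.

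A matrix $J$ is $r$-accretive if and only if $\|e^{-tJ}\|_r\leq1$ for all $t\geq0$. In one direction, $(A_r)$ makes the derivative of $\|e^{-tJ}x\|_r$ nonpositive almost everywhere. In the other, differentiate at $t=0$ for generic $x$ and use Proposition 2.1(a). A real matrix has the same $\ell_r$ operator norm over the real and complex fields. The Riesz–Thorin theorem now shows that a bound of $1$ at two exponents holds at all exponents between them.

A family of compact intervals with empty intersection contains an empty member or two disjoint members. Together with Theorem 2.1, this proves the second assertion.

For the last assertion, apply Propositions 2.1(c) and 2.3(a) to the library of Jacobians of these elements. We obtain Jacobians $J_e$, factors $\kappa_e>0$ and a vector $v$ such that

$$\operatorname{sgn}(v_i)\sum_{i(e,a)=i}\kappa_e(J_ev^e)_a<0\qquad\text{for all }i.$$

The inequalities are strict and homogeneous in $\kappa$, so the $\kappa_e$ can be taken to be integers. If $J_e=\psi'(c)$, replace component $e$ by $\kappa_e$ parallel copies of $\psi(x+c)$. For small $\epsilon>0$, moving the prices from $0$ to $\epsilon v$ changes the total flow drawn by the components at node $i$ by a nonzero amount of sign opposite to $v_i$. Choose $\sigma_i>0$ to cancel this change, and choose $b_i$ so that $0$ is a solution. Then $\epsilon v$ is also a solution.

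Q.E.D.

### 4.3. The place of convex network flow problems

Consider a lossless arc $\psi=(f(x_1,x_2),-f(x_1,x_2))$, where $f$ is continuous, nondecreasing in $x_1$ and nonincreasing in $x_2$. Its box profiles satisfy $\delta_1+\delta_2=0$, so it is totally $1$-accretive.

Suppose that it is also $r$-accretive for some $r>1$. Then $\delta_1\geq0$ when $w_1>w_2>0$, and $\delta_1\leq0$ when $w_2>w_1>0$. By continuity, $\delta_1=0$ when $w_1=w_2$. Thus $f$ depends only on $x_1-x_2$. Conversely, such an arc is accretive for every $r$, as in the theory of completely accretive operators (see [BeC91]).

The arcs of convex network flow problems are therefore the only lossless arcs that can be added to every library satisfying Theorem 3.1. Any other lossless arc forces $r=1$. In particular, it cannot be combined freely with an arc of gain $\eta=\gamma\neq1$.

### 4.4. General linear constraints

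It is noted in [ESMG96] that submappings can also be defined for separable convex costs under general linear constraints. In the dual of such a problem, a column with nonzero entries $\gamma_1,\dots,\gamma_m$ gives the element

$$\psi_a(x)=\gamma_a\,\phi(\gamma^Tx).$$

This element is the gradient of a convex function, so it is $2$-accretive.

For a box $B$, put $t=\min_{x\in B}\gamma^Tx$, $z_a=|\gamma_a|w_a$ and $Z=\sum_az_a$. The box profile is

$$\delta_a=|\gamma_a|\bigl(\phi(t+z_a)-\phi(t+Z-z_a)\bigr).$$

If $m=1$, then $\delta_1\geq0$. If $m=2$, then

$$\sum_aw_a\delta_a=(z_1-z_2)\bigl(\phi(t+z_1)-\phi(t+z_2)\bigr)\geq0.$$

If $m\geq3$, equal positive values of the $z_a$ and a suitable $t$ make every $\delta_a$ negative, so $(A_r)$ fails for all $r$.

A library of such elements therefore always has the properties of Theorem 2.1. It has those of Theorem 3.1 if and only if every column has at most two nonzero entries. In particular, the two theorems describe different classes.

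## 5. CONCLUSIONS

For networks with scalar prices, positive leaks, and elements that may be rescaled and offset, we have determined the libraries on which the solution is always unique, and those on which asynchronous iterations with flexible communication always converge. In each case the maximal libraries form one family indexed by $r\in[1,\infty]$. The arcs of convex network flow problems belong to all of them. Under Assumption 3.1, minimizing over the same exponents gives the worst spectral radius exactly.

These results concern all the networks over a library. A particular network may behave well even when its elements have no common exponent, and we give no bound on the size of the smallest network that fails. Vector-valued prices and restricted topologies, such as planar grids, remain to be studied.

## 6. APPENDIX: PROOF OF PROPOSITION 2.3

We prove both statements together. The word "profile" means a pair profile in case (a) and a box profile in case (b).

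For a generic profile and $s\in R$, define

$$\Phi(w,\delta,s)=\frac{\sum_aw_a^s\delta_a}{\sum_aw_a^s}.$$

Let $\Phi(w,\delta,+\infty)$ be the value $\delta_a$ at the largest $w_a$, and let $\Phi(w,\delta,-\infty)$ be the value at the smallest. For a fixed number of terminals, $\Phi$ is jointly continuous in the generic profile and in $s\in[-\infty,+\infty]$.

**A.)** We first show that for every $s\in[-\infty,+\infty]$, some generic profile of some element satisfies $\Phi(w,\delta,s)<0$.

For $s\geq0$, this follows from the hypothesis with $r=s+1$ and Proposition 2.1(a).

Let $s<0$. If every $\psi_a$ of every element depended only on $x_a$, Assumption 2.1 would make all the $\delta_a$ of all profiles nonnegative, contrary to the hypothesis. So there are $\psi$, $a$, $x$ and $y$ with

$$x_a=y_a,\qquad\psi_a(x)<\psi_a(y).$$

By continuity, we may assume that the numbers $|x_h-y_h|$, $h\neq a$, are positive and distinct. Increase $x_a$ by $\epsilon>0$, and take the resulting pair or the box that it spans. For small $\epsilon$ the profile is generic, $\delta$ is bounded, and $\delta_a$ is below a negative constant. Since $w_a=\epsilon$ and $s<0$, the weight of $\delta_a$ in $\Phi$ tends to $1$ as $\epsilon\to0$. This proves the claim.

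**B.)** We next reduce to finitely many profiles whose widths lie in a geometric progression.

By compactness of $[-\infty,+\infty]$, there are finitely many generic profiles $(w^q,\delta^q)$ such that

$$\max_s\ \min_q\ \Phi(w^q,\delta^q,s)<0. \tag{6.1}$$

By joint continuity, (6.1) survives small changes of the underlying pairs or boxes. We may therefore assume that all the numbers $\log w^q_a$ are rational. Then there are $\Lambda>1$ and integers $h_q$, $j_{qa}$ such that

$$w^q_a=\Lambda^{h_q+j_{qa}},\qquad\min_aj_{qa}=0.$$

Put $N_q=\max_aj_{qa}$ and

$$\pi_q(t)=\sum_a\delta^q_a\,t^{j_{qa}}(1-t)^{N_q-j_{qa}},\qquad0\leq t\leq1.$$

When $t/(1-t)=\Lambda^s$, the number $\pi_q(t)$ has the sign of $\Phi(w^q,\delta^q,s)$. This also holds at $t=0$ and $t=1$, which correspond to $s=-\infty$ and $s=+\infty$. By (6.1), at every $t\in[0,1]$ some $\pi_q(t)$ is negative.

**C.)** We now combine scaled copies of these profiles so that the sum of the $\delta_a$ is negative at each width separately. This step is a one-variable local-to-global argument for positive polynomials, of the kind developed in [EMT03].

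The continuous functions $\chi_q=\max(-\pi_q,0)$ satisfy

$$\sum_q\chi_q\pi_q=-\sum_q\chi_q^2<0\quad\text{on }[0,1].$$

Add a small positive constant to each $\chi_q$ and apply the Weierstrass approximation theorem. We obtain polynomials $f_q$ such that

$$f_q>0\quad\text{and}\quad\sum_qf_q\pi_q<0\quad\text{on }[0,1].$$

We use the following theorem of Bernstein, which is the two-variable case of Pólya's theorem (see [HLP52, Theorem 56]): *if a real polynomial is positive on $[0,1]$, then for every sufficiently large $N$ all its coefficients in the basis $t^j(1-t)^{N-j}$, $0\leq j\leq N$, are positive.*

Apply it to each $f_q$ and to $-\sum_qf_q\pi_q$. For one sufficiently large $N$ we have

$$f_q(t)=\sum_{j=0}^{N-N_q}\mu_{qj}\,t^j(1-t)^{N-N_q-j},\qquad\mu_{qj}>0,$$

and the coefficient of $t^z(1-t)^{N-z}$ in $\sum_qf_q\pi_q$ satisfies

$$S_z:=\sum_{(q,j,a):\ j+j_{qa}=z}\mu_{qj}\,\delta^q_a<0,\qquad z=0,\dots,N. \tag{6.2}$$

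For each $(q,j)$, form the component $x\mapsto\mu_{qj}\psi(\Lambda^{h_q-j}x)$, where $\psi$ is the element that gave profile $q$. This component has a profile with widths $\Lambda^{j+j_{qa}}$ and values $\mu_{qj}\delta^q_a$. By (6.2), the values at all the terminals of width $\Lambda^z$ add up to $S_z<0$.

**D.)** We assign to each terminal a nonzero real number, called its *type*.

In case (b), offset each component so that its box has lower corner $0$. The type of a terminal is its width.

In case (a), take each component twice, once with its pair $(x,y)$ and once with $(y,x)$. These two pairs have the same profile. Offset each of the two components so that the second point of its pair is $0$. The type of a terminal is the corresponding coordinate of the first point. Each original terminal of width $\Lambda^z$ now occurs once with type $\Lambda^z$ and once with type $-\Lambda^z$.

In both cases, for every type $\xi$ with $|\xi|=\Lambda^z$, the values $\delta$ at the terminals of that type add up to $S(\xi):=S_z<0$.

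**E.)** We build the network. Number all the terminals of all these components by $h=1,\dots,H$. The nodes are the pairs $(\xi,t)$, where $\xi$ is a type and $t$ is an integer modulo $2^{H+1}$. For each component and each $t$, take one copy and attach its terminal $h$ to the node

$$(\text{type of }h,\ t+2^h).$$

Each node of type $\xi$ then receives exactly one copy of every terminal of type $\xi$.

The differences $2^{h'}-2^h$, taken over ordered pairs with $h'\neq h$, are nonzero and pairwise distinct modulo $2^{H+1}$. Hence the terminals of one copy go to distinct nodes. If two copies had two nodes in common, the corresponding differences would coincide. Both copies would then meet the first node through the same terminal $h$, so they would be the same copy. Thus any two components share at most one node.

For a node $i$ of type $\xi$, put

$$v_i=\xi,\qquad\sigma_i=-S(\xi)/|\xi|>0.$$

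In case (a), the price vectors $v$ and $0$ present each component with its chosen pair. Therefore

$$g_i(v)-g_i(0)=\sigma_i\xi+\operatorname{sgn}(\xi)S(\xi)=0.$$

Choosing $b_i$ so that $g_i(0)=0$ proves (a).

In case (b), the box $B=\prod_i[0,v_i]$ presents each component with its chosen box. The components attached to $i$ have no other node in common. Their minima on the face $p_i=v_i$ can therefore be attained simultaneously, and so can their maxima on the face $p_i=0$. Hence

$$g_i^+(B)-g_i^-(B)=\sigma_i\xi+S(\xi)=0.$$

Choosing $b_i$ so that $g_i^-(B)=0$ proves (b).

Q.E.D.
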